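# Which Constraints Can Motivate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal can induce a career-concerned agent to acquire information by banning some of his options. Liu (2021) shows this with three actions and finds two useful bans: remove the noncongruent agent's favorite action, or remove the uninformed agent's safe one. I ask which families of menus can motivate across all finite decision problems. A menu motivates if it has a refined equilibrium with information acquisition, with mixed retention allowed. Noncongruent agents have strict, state-independent preferences at least as intense as the congruent agent's.

With one noncongruent type and replacement from the incumbent's own pool, repeating the two bans yields every maximal motivating menu. Now add a second noncongruent type, or any reputational advantage for the incumbent. Then *every* family of non-singleton menus is exactly the motivating family of some decision problem, and deciding whether any menu motivates is NP-hard. The cause is a third channel: a ban can move congruent agents onto a suspect action and change its reputation.

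## 1 Introduction

Officials are often judged by their choices before anyone can see the consequences. An official who expects to lose his job for making a correct but suspect choice has little reason to find out whether it is correct. His superior can respond by taking options off the table, since the meaning of a choice depends on what else was available.

But which options should she remove? Liu (2021) answers this for a status quo, a moderate reform and a radical reform. The moderate reform is the uninformed careerist's *safe harbor*. Banning it can motivate him, as in Szalay (2005). Banning the status quo can also motivate him, because the moderate reform then becomes the mark of a conservative. Banning the radical reform achieves nothing. Liu concludes that a restriction works exactly when it removes the safe harbor or makes it punishable. How much of this pattern is general?

**Approach.** I keep Liu's game and allow any finite decision problem. I call the family of menus that support information acquisition the *motivation pattern*, and ask which patterns can occur. Throughout, the principal may randomize retention, and noncongruent agents satisfy an intensity condition that holds in Liu's model.

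The answer depends on the pool of agents. Liu assumes one noncongruent type and a replacement who is as likely to be congruent as the incumbent. For that pool, I show that a successful restriction must remove either the safe harbor or the noncongruent type's favorite. With $n$ actions there are at most $n$ maximal motivating menus, and a simple procedure finds them all.

The main result is that this structure is exceptional. Among pools in which the replacement is no better than the incumbent, Liu's is the only one that restricts the pattern at all, beyond ruling out singletons. In every other such pool, one can label each non-singleton menu "motivates" or "fails" at will, and some decision problem produces exactly those labels. An arbitrarily small share of radicals among the conservatives is enough.

The additional channel is *cover*. Suppose the status quo is punished because slightly too few congruent officials choose it. Banning a minor reform sends its users to the status quo, which then stops being bad news. An official who learns that the status quo is right can now act on that knowledge and keep his job. The safe harbor has not been touched. In a four-action example with quadratic losses, this ban is the principal's best choice.

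The model descends from Maskin and Tirole (2004) and Fox (2007). Szalay (2005) and Ball and Gao (2024) design menus that encourage learning without reputation. Whitmeyer (2022) asks which changes to a decision problem raise the value of information for all priors, with payoffs that do not depend on an observer's inference. Khodabakhsh, Pountourakis and Taggart (2024) prove that optimal delegation to an informed, biased agent is NP-hard. The hardness here concerns whether the agent can be motivated at all, which is easy to decide without career concerns. Liu also reports supplementary results on mixed retention and richer action spaces, which I know only through the summaries in that paper.

Several ingredients are borrowed. Pinning down reputational rewards through a bad type's indifference is familiar; see McClellan and Rappoport (2024). That stigma depends on who else takes an action is central to Bénabou and Tirole (2011), and I take the word "cover" from Bursztyn et al. (2023). The constructions use states indexed by sets of actions, in the manner of Kreps (1979).

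## 2 Model

There is a set $X$ of $n\ge2$ actions and a finite set $\Omega$ of states with probabilities $p_\omega$. The principal (she) commits to a nonempty menu $D\subseteq X$. The agent (he) learns his type, may secretly pay $k>0$ to observe the state, and chooses $x\in D$. Seeing only $x$, the principal retains or replaces him. Retention is worth $R>0$ to the agent.

With probability $\pi\in(0,1)$ the agent is *congruent* and shares the principal's policy payoff $u(x,\omega)$. Write $\bar u(x)=\mathbb E\,u(x,\omega)$. Otherwise he is one of $J$ *noncongruent* types, whose shares $\nu_j>0$ sum to one. Type $j$ has a state-independent payoff $v_j(x)$, so he never buys information (Liu's Lemma 1).

A replacement is congruent with probability $\pi'\in(0,1)$, and the principal receives $B>0$ if she ends up with a congruent agent. I call $(\pi,\pi',\nu)$ the *pool* and $(\Omega,p,u,v,k)$ the *decision problem*. Liu's pool has $J=1$ and $\pi'=\pi$.

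**Assumption 1.** Each $v_j$ is one-to-one. If $v_j(x)>v_j(y)$, then $u(x,\omega)-u(y,\omega)\le v_j(x)-v_j(y)$ for every $\omega$.

Whatever a noncongruent type prefers, the congruent type never prefers it more strongly. This holds for Liu's payoffs $u=-(x-\omega)^2$ and $v=-x^2$, with actions and states in $[0,r]$. It also holds for Liu's radical variant $v=-(x-r)^2$. I maintain it throughout, including in all constructions.

Type $j$'s *favorite* in $D$ is $a_j(D)=\arg\max_{x\in D}v_j(x)$. A menu *motivates* if it has an *informative equilibrium*, meaning one in which the congruent type acquires information. Other equilibria may coexist with it. The retention probability $\rho(x)$ may be interior, and off-path beliefs obey a divinity-style restriction stated in Appendix A.

## 3 Analysis

Let $A(x)$ and $\sigma_j(x)$ be the probabilities that the congruent type and type $j$ choose $x$. By Bayes' rule, the principal strictly prefers retention if and only if

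$$
A(x)>N(x):=\sum_j m_j\sigma_j(x),\qquad m_j:=\nu_j\,\frac{\pi'(1-\pi)}{\pi(1-\pi')}.
$$

Suppose type $j$ always takes some action that the other noncongruent types avoid. The congruent type must then take it with probability $m_j$ to clear it of suspicion. Call type $j$ *coverable* if $m_j<1$. Liu's pool has $m_1=1$. Every other pool with $\pi'\le\pi$ has a coverable type.

The following lemma is the counterpart of Liu's Lemma 2. Proofs are collected in the appendices.

**Lemma 1.** *If no type is coverable, then in every informative equilibrium each type $j$ earns exactly $v_j(a_j(D))$.*

### 3.1 Baseline: unaccountable agents

First set $R=0$. Then $D$ motivates if and only if $k\le \mathbb E\max_{D}u-\max_D\bar u$.

**Proposition 1.** *Let $R=0$. A family $\mathcal F$ of non-singleton menus is the motivation pattern of some decision problem if and only if the actions can be ranked so that the following holds: adding to any $D\in\mathcal F$ an action ranked below the best member of $D$ gives another member of $\mathcal F$. In particular, the pattern is closed under unions.*

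Without career concerns there is therefore at most one maximal motivating menu. It is found by deleting the ex ante best action until the agent is willing to learn.

### 3.2 Constrained delegation without cover

Now let $R>0$, and define

$$
b_D(x)=\min\Big\{R,\ \min_j\big[v_j(a_j(D))-v_j(x)\big]\Big\}.
$$

This is the largest career reward that $x$ can carry without making some noncongruent type strictly prefer it to his favorite followed by dismissal.

**Proposition 2.** *If no type is coverable, $D$ motivates if and only if*

$$
k\le k^*(D):=\mathbb E\max_{x\in D}\big[u(x,\omega)+b_D(x)\big]-\max_{x\in D}\big[\bar u(x)+b_D(x)\big]. \tag{1}
$$

In Liu's model, (1) gives the cutoffs $k^S$ and $k^M$, and the mixed-retention cutoff of Liu's Remark 1. Take $r=3$, $p_0=p_r=0.2$ and $R=1.5$. The cutoffs for $\{1,r\}$, $\{0,r\}$ and $\{0,1,r\}$ are $1.1$, $2.1$ and $0.9$. At $k=1.05$, two menus motivate and their union does not. By Proposition 1, no unaccountable agent could produce this pattern, whatever his payoffs. This makes precise the difference between Liu's mechanism and Szalay's.

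Much of the baseline structure nevertheless survives. Call a maximizer of $\bar u+b_D$ on $D$ a *safe harbor* of $D$.

**Corollary 1.** *Suppose no type is coverable.*

1. *If $D$ fails and $D'\subset D$ motivates, then $D'$ omits some favorite of $D$ or omits every safe harbor of $D$.*
2. *If two motivating menus give each type the same favorite, their union motivates. Hence there are at most $n^J$ maximal motivating menus.*
3. *Every maximal motivating menu is obtained as follows. Choose $a_1,\dots,a_J$ and ban each $x$ with $v_j(x)>v_j(a_j)$ for some $j$. Then ban safe harbors one at a time until (1) holds.*

For Liu's pool, the two bans found with three actions thus suffice in every finite decision problem satisfying Assumption 1.

### 3.3 Constrained delegation with cover

#### *A third kind of ban*

Liu treats conservative and radical noncongruence separately. Suppose both are present. Let $X=\Omega=\{0,2,6,10\}$, with probabilities $(0.30,0.05,0.15,0.50)$ and $u=-(x-\omega)^2$. One third of noncongruent agents have $v_1=-x^2$, and the rest have $v_2=-(x-10)^2$. Let $\pi'=\pi$, $R=3$ and $k=17.5$.

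**Proposition 3.** *In this example, full delegation fails and $\{0,6,10\}$ motivates. The ban leaves both favorites in place. The uninformed congruent type's best action remains $6$, followed by retention. If informative equilibria are selected when they exist, $\{0,6,10\}$ is the principal's unique optimal menu for $\pi$ close to one.*

Under full delegation, an informed congruent agent keeps the status quo with probability $0.30$, short of the $1/3$ needed to clear it. Banning action $2$ raises this probability to $0.35$. The status quo stops being punished, and the value of information rises from $17.2$ to $17.9$.

#### *Every pattern can occur*

Cover removes all the restrictions of Corollary 1 and puts none in their place.

**Proposition 4.** *Fix any pool with $\pi'\le\pi$ in which $J\ge2$ or $\pi'<\pi$. Fix $R>0$, a finite action set $X$, and any family $\mathcal F$ of non-singleton menus. There is a decision problem satisfying Assumption 1 whose motivation pattern is exactly $\mathcal F$.*

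For example, a menu might motivate exactly when it has an even number of actions. Or just one prescribed menu might motivate, so that adding or removing any action destroys the incentive to learn.

The construction balances two forces. Each added action draws a few congruent agents away from the lowest action. To keep the principal indifferent about that action, its retention probability must rise enough to draw others in. The reputational reward for learning then falls geometrically with the size of the menu. Meanwhile, larger menus offer more flexibility. Rare states indexed by sets of actions let us decide, menu by menu, which force wins.

The construction uses non-quadratic payoffs, exponentially many states and mixed retention. Appendix C obtains every pattern with pure retention when the noncongruent types and their shares can be chosen freely.

### 3.4 Choosing among restrictions

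The same division governs how hard it is to find a restriction that works. Decision problems are given as explicit tables of rational numbers.

**Proposition 5.** *Fix a pool with rational parameters. If no type is coverable, one can decide in polynomial time whether some menu motivates. If some type is coverable, this question is NP-hard, whether or not retention is required to be pure. In the latter case, a problem with $2K+2$ actions can have $2^K$ maximal motivating menus, all with the same favorites.*

The principal must permit enough actions to make information useful, but few enough to keep the suspect action covered. Table 1 collects the results.

**Table 1: Motivation patterns with $n$ actions, under Assumption 1**

| Setting | Union of motivating menus | Maximal motivating menus | Deciding whether one exists |
|---|---|---|---|
| $R=0$ | motivates | at most one | polynomial |
| $R>0$, Liu's pool | motivates if favorites agree | at most $n$ | polynomial |
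| $R>0$, any other pool with $\pi'\le\pi$ | unrestricted | can be exponentially many | NP-hard |

## 4 Conclusion

A ban can motivate a careerist by removing his safe harbor, by shifting suspicion onto it, or by giving cover to an action he would otherwise fear to take. The first two channels suffice when no noncongruent type is coverable. Once one is, and the replacement is no better than the incumbent, no rule stated in terms of menus alone can say which non-singleton menus work. The principal needs to know where the users of a banned option will go.

Apart from Proposition 3, these results concern which menus motivate, not which is best for the principal. For Liu's pool I have given an exact test for each menu, but no purely combinatorial description of the attainable patterns.

# Appendices

## A Solution concept and refinement

Fix $D$. As in Liu, congruent types are indexed by their information $\theta\in\Omega\cup\{\emptyset\}$, with $u(x,\emptyset)=\bar u(x)$. Given $\rho:D\to[0,1]$, let

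$$
U_\theta=\max_{x\in D}[u(x,\theta)+R\rho(x)],\qquad U_j=\max_{x\in D}[v_j(x)+R\rho(x)].
$$

An *informative equilibrium* consists of $\rho$ and action distributions $\sigma_\omega,\sigma_j$, with $A=\sum_\omega p_\omega\sigma_\omega$, such that:

- **(E1)** Each distribution is supported on best replies.
- **(E2)** $\rho(x)=1$ if $A(x)>N(x)$, and $\rho(x)=0$ if $A(x)<N(x)$.
- **(E3)** $V:=\sum_\omega p_\omega U_\omega-U_\emptyset\ge k$.
- **(E4)** Let $x$ be unused. If at some retention probability a congruent type would strictly gain from $x$ while all noncongruent types would strictly lose, then $\rho(x)=1$. If the same holds with the two groups exchanged, then $\rho(x)=0$.

Gains and losses are measured against $U_\theta$ and $U_j$. Condition (E4) attributes a deviation to the group more willing to make it, in the spirit of Banks and Sobel (1987). Any value of $\rho$ at an unused action is supported by some belief.

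Writing $\ell_\omega(x)=U_\omega-u(x,\omega)-R\rho(x)\ge0$ for the *regret* of $x$ in state $\omega$, we have

$$
V=\min_{x\in D}\sum_\omega p_\omega\ell_\omega(x). \tag{2}
$$

**Lemma 2.** *Suppose (E1)–(E3) hold, and every unused action with $\rho<1$ is a best reply for some noncongruent type. Set $\rho=0$ at each unused action that is a best reply for no congruent type. The result is an informative equilibrium.*

*Proof.* Every type keeps a best reply whose payoff is unchanged, so all $U_\theta$ and $U_j$ are unchanged and (E1)–(E3) persist.

Let $x$ be unused, with original retention probability $\rho^0(x)$. A type can strictly gain from $x$ only at a retention probability above $\rho^0(x)$. In that case $\rho^0(x)<1$, so some noncongruent type also gains. The first clause of (E4) therefore never applies. If $x$ is a best reply for a congruent type, he gains too, and the second clause does not apply. Otherwise $\rho(x)=0$, which satisfies that clause. ∎

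Call the noncongruent types *zealots* if $|v_j(x)-v_j(y)|>R$ for all $j$ and all $x\ne y$. Zealots always choose their favorites, which fixes $N$. Given $u$, any rankings can be represented by zealots satisfying Assumption 1, by spacing their payoffs widely enough.

**Lemma 3.** *With zealots, $D$ motivates if and only if (E1)–(E3) can be satisfied with $\rho=1$ at every action that is no type's favorite.*

*Proof.* Sufficiency follows from Lemma 2. For necessity, take an informative equilibrium and a non-favorite $x$. If $x$ is used, (E2) gives $\rho(x)=1$. Suppose $x$ is unused and $\rho(x)<1$. All zealots strictly lose from $x$ even with certain retention, so by (E4) no congruent type would strictly gain. Raising $\rho(x)$ to one thus preserves all payoffs and (E1)–(E3). ∎

Whenever the types are zealots, I use retention rules of this form. The adjustment in Lemma 2 keeps a pure rule pure.

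## B Technical results and omitted proofs

**Proof of Lemma 1.** If $m_j\sigma_j(x)>A(x)$ for some $x$, then $\rho(x)=0$. Hence $U_j=v_j(x)\le v_j(a_j(D))\le U_j$, as required.

Otherwise $m_j\sigma_j\le A$ everywhere. Since $m_j\ge1$, this forces $\sigma_j=A$, so type $j$ is indifferent over the support of $A$. Let $y$ minimize $v_j$ on that support. For every $x$ in the support and every $\omega$, Assumption 1 gives

$$
u(x,\omega)-u(y,\omega)\le v_j(x)-v_j(y)=R\rho(y)-R\rho(x).
$$

Thus $y$ is optimal in every state and $V=0$, contradicting (E3). ∎

### B.1 Results for Section 3.1

**Proof of Proposition 1.** For necessity, rank actions by $\bar u$, breaking ties arbitrarily. Adding an action ranked below the best member of $D$ leaves $\max_D\bar u$ unchanged and weakly raises $\mathbb E\max_Du$. For closure under unions, start from whichever menu contains the best member of the union and add the other actions.

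For sufficiency, label the actions $1,\dots,n$, best first, and let $C=2^{n+1}$. For $|S|\ge2$, set $w_S=0$ if $S\in\mathcal F$ and $w_S=2C^{\min S}$ otherwise. For large $k$, choose singleton weights $w_{\{x\}}\ge0$ so that $\sum_{S\ni x}w_S=k+C^x$.

Let the states be the nonempty sets $S$, equally likely, with $u(x,S)=-(2^n-1)w_S\mathbf 1\{x\in S\}$. If $|D|\ge2$ and $i=\min D$, the value of information is

$$
k+C^i-\sum_{S\supseteq D}w_S.
$$

If $D\notin\mathcal F$, the sum is at least $2C^i$, so $D$ fails. If $D\in\mathcal F$, all its supersets with minimum $i$ belong to $\mathcal F$. The sum is then at most $2^n\cdot2C^{i-1}=C^i$, so $D$ motivates. ∎

### B.2 Results for Section 3.2

**Proof of Proposition 2.**

**1. Necessity.** In an informative equilibrium, Lemma 1 implies $R\rho\le b_D$. Equality holds at every used action, because either $\rho(x)=1$ or, by (E2), some noncongruent type chooses $x$.

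Suppose $u(x,\theta)+b_D(x)>U_\theta$ for some $x$ and $\theta$. Then $R\rho(x)<b_D(x)$, so $x$ is unused and $\rho(x)<1$. At a retention probability slightly below $b_D(x)/R$, type $\theta$ strictly gains from $x$ and every noncongruent type strictly loses. This contradicts (E4). Hence $U_\theta=\max_D[u(\cdot,\theta)+b_D]$ for every $\theta$, and $k\le V=k^*(D)$.

**2. Sufficiency.** Set $\rho=b_D/R$ and let the congruent types choose any best replies. Then $V=k^*(D)$, $U_j=v_j(a_j(D))$, and $\rho=0$ at every favorite.

Every $x$ with $\rho(x)<1$ is a best reply for some noncongruent type. Assign it to one such type. Let type $j$ choose each action $x$ assigned to him with probability $A(x)/m_j$. These probabilities sum to at most one because $m_j\ge1$. He adds the remaining probability to his favorite.

Now $N=0$ where $\rho=1$, $N=A$ where $0<\rho<1$, and $N\ge A$ where $\rho=0$. So (E2) holds, and Lemma 2 completes the proof. ∎

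**Proof of Corollary 1.** (1) If $D'$ contains all favorites of $D$, then $b_{D'}=b_D$ on $D'$. If it also contains a safe harbor of $D$, the second term of (1) is unchanged and the first weakly falls. So $D'$ fails.

(2) The union has the same favorites, and one of the two menus contains a safe harbor of the union. By part 1, the union cannot fail. There are at most $n^J$ profiles of favorites.

(3) After the first bans, the current menu contains every motivating menu with favorites $a_1,\dots,a_J$. While it contains all the $a_j$ and fails, part 1 shows that deleting a safe harbor preserves this property. If some $a_j$ is lost, no such motivating menu exists. Otherwise the procedure stops at the largest one. ∎

### B.3 Results for Section 3.3

**Proof of Proposition 3.** The state has mean $6$ and variance $19.6$. The noncongruent types are zealots, with $N(0)=1/3$ and $N(10)=2/3$ under both menus. In the form of Lemma 3, $\rho(6)=1$ and $U_\emptyset=-19.6+3=-16.6$.

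Under full delegation, an informed congruent agent matches the state, since any mismatch costs at least $4>R$. Thus $A(0)=0.30$ and $A(10)=0.50$, and both actions lead to replacement. Hence $V=3(0.20)+16.6=17.2<k$.

Under $\{0,6,10\}$, he chooses $0$ in state $2$ and otherwise matches the state. Now $A(0)=0.35>1/3$, so only $10$ leads to replacement. Hence $V=-0.2+3(0.50)+16.6=17.9\ge k$.

As $\pi\to1$, the $m_j$ stay fixed and the principal's payoff converges uniformly to $B$ minus the congruent type's expected policy loss. That loss is $0.2$ in the equilibrium just described. It is at least $19.6$ without information, and at least $1.2$ under any menu omitting $0$, $6$ or $10$. ∎

**Proof of Proposition 4.** Write $m=m_1$ and $m'=\sum_{j\ge2}m_j$. The hypothesis gives $0<m<1$ and $m'\le1-m$. Let $X=\{1,\dots,n\}$. Multiplying $u$, $v$, $k$ and $R$ by a common positive constant preserves equilibria, so take $R=n$. Singletons never motivate.

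**1. Construction.** All noncongruent types are zealots. Type 1 prefers lower actions, and the others, if any, prefer higher ones. Set

$$
k=1,\qquad \gamma=\tfrac14\min\{m,1-m\},\qquad \varepsilon=\frac{\gamma}{n2^{n+2}}.
$$

Choose $\delta>0$ with $10n^2\delta\le\gamma\varepsilon^n/2$ and, if $J\ge2$, with $2\delta<m'$. Let $\eta=\delta/2^{n+1}$.

For $|S|\ge2$, set $w_S=0$ if $S\in\mathcal F$ and $w_S=2n\varepsilon^{|S|}$ otherwise. These weights sum to less than one. Choose $w_{\{x\}}\ge0$ so that $\sum_{S\ni x}w_S=1$ for every $x$. The states are as follows.

| State | Probability | Payoff from $x$ |
|---|---|---|
| $H$ | $1-m-(n-\frac12)\delta$ | $0$ |
| slope state $s=2,\dots,n$ | $\delta$ each | $-\varepsilon^s x$ |
| action state $y\in X$ | $\delta$ each | $3n\,\mathbf 1\{x=y\}-x$ |
| set state $S\subseteq X$, $S\ne\emptyset$ | $\eta$ each | $-(w_S/\eta)\,\mathbf 1\{x\in S\}$ |
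| $L$ | the remainder | $-x$ |

The set states have total probability below $\delta/2$. Thus $p_H\ge1-m-n\delta\ge2\gamma$ and $p_L\ge m-n\delta\ge2\gamma$. In action state $y$, the agent chooses $y$ whenever it is available, whatever the retention rule.

Fix $D$ with $|D|=t\ge2$, and let $W(D)=\sum_{S\supseteq D}w_S$. Then

$$
W(D)\ge2n\varepsilon^t\ \text{ if }D\notin\mathcal F,\qquad
W(D)\le2^n\cdot2n\varepsilon^{t+1}=\tfrac12\gamma\varepsilon^t\ \text{ if }D\in\mathcal F. \tag{3}
$$

Let $i<i'$ be the two lowest actions in $D$, and let $g=i'-i$, so $1\le g<n$. We have $N(i)=m$, $N(\max D)=m'$, and $N=0$ elsewhere.

**2. The value of information.** Ignoring retention, the regret of $x\in D$ in set state $S$ is

$$
(w_S/\eta)\big(\mathbf 1\{x\in S\}-\mathbf 1\{D\subseteq S\}\big).
$$

Weighted by probabilities, these regrets sum to $1-W(D)$ for every $x\in D$. Retention changes that sum by at most $n\delta/2$.

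The slope and action states have total probability $(2n-1)\delta$, and regrets in them are at most $5n$. The two corrections together are at most $10n^2\delta$. By (2), for every retention rule,

$$
\big|V-(1-W(D)+Q)\big|\le\tfrac12\gamma\varepsilon^t,\qquad
Q:=\min_{x\in D}\big[p_H\ell_H(x)+p_L\ell_L(x)\big]. \tag{4}
$$

**3. Menus outside $\mathcal F$ fail.** Take a profile of the form in Lemma 3 satisfying (E1) and (E2). Let $d=R(\rho(i')-\rho(i))$. If $t\ge3$, then $i'$ is no type's favorite, so $\rho(i')=1$. For every $t$, therefore, one of $i$ and $i'$ is optimal in $H$, and one of them is optimal in $L$.

If $d\le g\varepsilon^t$, then $\ell_L(i)=0$ and $\ell_H(i)=\max\{d,0\}$. So $Q\le n\varepsilon^t$.

If $d>g\varepsilon^t$, the agent avoids $i$ in $H$, in the $n-t+1$ slope states with $s\ge t$, and in the $t-1$ action states with $y\in D\setminus\{i\}$. These have total probability

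$$
p_H+n\delta=1-m+\delta/2.
$$

Hence $A(i)<m$ and $\rho(i)=0$. If $t=2$, we also get $A(i')>1-m\ge m'$, so $\rho(i')=1$ in this case too. Thus $d=n>g$. Action $i'$ is then optimal in both $H$ and $L$, and $Q=0$.

In either case, for $D\notin\mathcal F$, (3) and (4) give

$$
V\le1-2n\varepsilon^t+n\varepsilon^t+\tfrac12\gamma\varepsilon^t<k.
$$

**4. Menus in $\mathcal F$ motivate.** Set $\rho(i)=1-g\varepsilon^t/n$. If $t\ge3$ and $J\ge2$, set $\rho(\max D)=0$. Set $\rho=1$ everywhere else. The following choices are best replies:

- $i$ in $L$, in slope states $s<t$, and in action states $y\notin D$;
- $i'$ in $H$ and in slope states $s>t$;
- $y$ in action state $y\in D$;
- any mixture of $i$ and $i'$ in slope state $t$.

Fix any best replies in the set states. Let $\zeta<\delta/2$ be the probability that a set state occurs and the agent avoids $i$. Apart from slope state $t$, he avoids $i$ with probability

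$$
p_H+(n-t)\delta+(t-1)\delta+\zeta=1-m-\delta/2+\zeta.
$$

In slope state $t$, let him choose $i'$ with probability $1/2-\zeta/\delta$. Then $A(i)=m=N(i)$.

If $t=2$, then $A(i')=1-m\ge m'$, which justifies retention. If $t\ge3$ and $J\ge2$, the action $\max D$ is chosen only in its own action state and in set states. So $A(\max D)<2\delta<m'$, which justifies replacement. All remaining actions have $N=0$. Thus (E2) holds.

Finally, $\ell_H(i)=g\varepsilon^t$, and $\ell_L(x)\ge g(1-\varepsilon^t)\ge1/2$ for $x\ne i$. Hence $Q\ge\gamma\varepsilon^t$. For $D\in\mathcal F$, (3) and (4) give

$$
V\ge1-\tfrac12\gamma\varepsilon^t+\gamma\varepsilon^t-\tfrac12\gamma\varepsilon^t=k.
$$

By Lemma 3, $D$ motivates. ∎

### B.4 Results for Section 3.4

**Proof of Proposition 5.** If no type is coverable, Corollary 1 decides the question with at most $n^{J+1}$ evaluations of (1).

Otherwise, relabel the types so that $m=m_1<1$. It is NP-complete to decide whether a graph has a *vertex cover* of size at most $K$, that is, a set of at most $K$ vertices meeting every edge (Karp 1972). Take a graph with a set $Y$ of $h$ vertices and a nonempty edge set $E$. We may assume $1\le K<h$.

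**1. Construction.** Let $X=Y\cup\{a,a'\}$ and $R=1$. The noncongruent types are zealots. Type 1 ranks $a$ first. Any others rank $a'$ first and $a$ second. Put

$$
C=2h+1,\qquad\delta=\frac{\min\{m,1-m\}}{5(h+|E|)}.
$$

| State | Probability | Payoff from $a$ | Payoff from $x\in Y$ |
|---|---|---|---|
| $L$ | $m-(h-K-\frac12)\delta$ | $0$ | $-2-C\delta\deg(x)/p_L$ |
| vertex $y$ | $\delta$ each | $0$ | $2$ if $x=y$, otherwise $-2$ |
| edge $e$ | $\delta$ each | $-2$ | $C$ if $x\in e$, otherwise $0$ |
| $H$ | the remainder | $-2/p_H$ | $0$ |

In each state, $a'$ pays two less than the worst other action. The congruent type therefore never chooses it from a non-singleton menu.

We have $p_H>0$ and $p_L>2h\delta$. All vertices have the same expected payoff

$$
u_0=-2p_L-2(h-2)\delta\ge-2\ge\bar u(a).
$$

Set $k=C\delta|E|-u_0>0$. The instance has polynomial size.

**2. Which menus motivate.** Let $S=D\cap Y$. If $S=\emptyset$, one action is optimal in every state, so $D$ fails.

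If $S\ne\emptyset$ and $a\notin D$, an uninformed agent can choose the available vertex with the highest retention probability. Hence

$$
V\le\mathbb E\max_Yu-u_0\le-2p_L+2h\delta+C\delta|E|-u_0<k.
$$

Now suppose $S\neq\emptyset$ and $a\in D$. No vertex is a favorite, so all vertices have $\rho=1$ and $U_\emptyset=u_0+1$. Whatever $\rho(a)$ is, the informed agent chooses $a$ exactly in $L$ and in the vertex states outside $S$. Let $q$ be the number of edges that $S$ misses. Then

$$
A(a)=m+\big(K-|S|+\tfrac12\big)\delta,\qquad
V-k=2|S|\delta-Cq\delta-(1-\rho(a))A(a).
$$

If $q\ge1$, then $V<k$. If $|S|>K$, then $A(a)<m\le N(a)$, so $\rho(a)=0$ and $V-k\le2h\delta-p_L<0$.

Conversely, let $S$ be a vertex cover with $|S|\le K$, and take $D=S\cup\{a,a'\}$. Then $A(a)>m=N(a)$. Retaining after every action, except $a'$ when $J\ge2$, satisfies (E2) and gives $V\ge k$.

Some menu therefore motivates if and only if the required vertex cover exists, and pure retention suffices when it does. If the graph consists of $K$ disjoint edges, the maximal motivating menus consist of $a$, $a'$ and one endpoint of each edge. There are $2^K$ of them. ∎

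## C Robustness

Interior retention probabilities are not needed to obtain every pattern if the noncongruent types can be chosen freely.

**Proposition 4\*.** *Let $\pi'=\pi$ and $R>0$, and let $\mathcal F$ be any family of non-singleton menus. There are finitely many noncongruent types, with suitable shares, and a decision problem satisfying Assumption 1 such that the following holds. Every $D\in\mathcal F$ has an informative equilibrium with pure retention, and no other menu has any informative equilibrium.*

The first step is a version of the known fact that signed mixtures of rankings can represent arbitrary choice behavior (see Dogan and Yildiz 2023). I include the short argument.

*Proof.* Take $X=\{1,\dots,n\}$ and $R=1$. For a strict ranking $\succ$ and $|D|\ge2$, let $e_\succ(D)=1$ if the best member of $D$ under $\succ$ is not $\min D$. Let $e_\succ(D)=0$ otherwise.

**1. The $e_\succ$ span all functions on non-singleton menus.** For $i<n$ and nonempty $T\subseteq\{i+1,\dots,n\}$, consider a ranking that lists $1,\dots,i-1$, then $T$, then $i$, then the rest. Its function vanishes on menus with minimum below $i$. On menus with minimum $i$, it equals $\mathbf 1\{D\cap T\ne\emptyset\}$.

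On the latter menus, $T=\{i+1,\dots,n\}$ gives the constant one. Taking complements of the other sets $T$, we obtain $\mathbf 1\{D\setminus\{i\}\subseteq S\}$ for every nonempty $S\subseteq\{i+1,\dots,n\}$. These indicators form a basis, by triangularity. Any target function can therefore be fitted successively for $i=1,\dots,n-1$.

**2. Construction.** Choose $\alpha_\succ,\beta_\succ\ge0$ so that $\sum_\succ(\alpha_\succ-\beta_\succ)e_\succ$ equals $1$ on $\mathcal F$ and $-1$ on the other non-singleton menus. Take $\delta>0$ with $\delta\sum\alpha_\succ\le1/(16n)$ and $\delta\sum\beta_\succ<1/2$. Let $k=1/4$.

State $H$ has probability $1/2$ and payoff zero. State $\succ$ has probability $\delta\alpha_\succ$ and payoff $-3\,\mathrm{rank}_\succ(x)$. State $L$ has the remaining probability, at least $1/4$, and payoff $-3x$.

The noncongruent types are zealots. Half prefer higher actions, a share $\delta\beta_\succ$ has ranking $\succ$, and the rest prefer lower actions. States and types of weight zero are dropped.

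**3. Verification.** Fix $D$ with $|D|\ge2$, and let $i=\min D$. Outside $H$, the congruent type's choice does not depend on $\rho$. Let $A^0(x)$ be the probability that the state is not $H$ and he chooses $x$. Then

$$
N(i)-A^0(i)=\delta\sum_\succ(\alpha_\succ-\beta_\succ)e_\succ(D).
$$

If $D\notin\mathcal F$, this is negative, so $\rho(i)=1$. Action $i$ then has zero regret in $H$ and $L$, and regret at most $3n$ elsewhere. Thus $V\le3/16<k$.

If $D\in\mathcal F$, then $\sum_{x\ne i}(N(x)-A^0(x))=1/2-\delta$. So some $y\ne i$ has $N(y)<A^0(y)+1/2$. Let the agent choose $y$ in $H$, and retain after $x$ exactly when $A(x)\ge N(x)$. Then $\rho(y)=1$ and $\rho(i)=0$, and (E1) and (E2) hold.

Action $i$ has regret one in $H$, and every other action has regret at least two in $L$. Hence $V\ge1/2>k$, and Lemma 3 applies. ∎
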